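# Ottaviani's inequality and Lévy's equivalence theorem under ρ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what remains of the Lévy–Ottaviani inequality when independence is replaced by a bound $\rho(n)\le r(n)$ on the maximal correlations, where $r$ is nonincreasing and $r(1)>0$. Suppose that $r(1)<1$, that $\sum_j r(2^j)<\infty$, and that the summands lie in a separable Banach lattice of finite cotype, such as $\mathbb R$ or $L^p(\mathbb R)$ with $1\le p<\infty$. Then, without stationarity or moments,
$$P\Big(\max_{k\le n}\|S_k\|>t\lambda\Big)\le C\max_{k\le n}P(\|S_k\|>\lambda)+Ce^{-t/C}.$$
An exponential remainder is unavoidable, even for real stationary 1-dependent sequences with arbitrarily small $\rho(1)$. In a general separable Banach space the level must be raised by $C\lambda\log n$, and this order is attained in sup-norm. For a nonzero separable Banach lattice, the two conditions on $r$ and finite cotype are together necessary and sufficient for every series in the class that converges in probability to converge almost surely. Under the two conditions on $r$ we also obtain both directions of the three-series theorem, and show that the $L^p$ risks, $1\le p<\infty$, of a kernel density estimator are within constant factors of their i.i.d. values.

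**Keywords:** ρ-mixing; maximal inequality; random series; cotype; kernel density estimator

**Mathematics Subject Classification:** Primary 60E15, 60F15; Secondary 60B12, 62G07.

## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent random variables with values in a separable Banach space, and let $S_k=\xi_1+\dots+\xi_k$. Ottaviani's inequality, in the form given by Etemadi [6], states that
$$P\Big(\max_{k\le n}\|S_k\|>3\lambda\Big)\le 3\max_{k\le n}P(\|S_k\|>\lambda),\qquad \lambda>0.\tag{1.1}$$
It needs no moments. It implies Lévy's equivalence theorem: a series that converges in probability converges almost surely (a.s.); see Itô and Nisio [11].

The first-passage proof of (1.1) adapts to $\phi$-mixing sequences, whose conditional probabilities are controlled uniformly. See Iosifescu and Theodorescu [10], Herrndorf [8] and Peligrad [18]. We are concerned with the weaker condition of Kolmogorov and Rozanov [13].

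**Definition.** *For σ-fields $\mathscr A,\mathscr B$, let $\rho(\mathscr A,\mathscr B)$ be the supremum of $|\mathrm{Corr}(U,V)|$ over real $U\in L^2(\mathscr A)$, $V\in L^2(\mathscr B)$. Put $\mathscr F_k^-=\sigma(\xi_i,\ i\le k)$, $\mathscr F_k^+=\sigma(\xi_i,\ i>k)$ and*
$$\rho(n)=\sup_k\rho(\mathscr F_k^-,\mathscr F_{k+n-1}^+).$$
*The sequence is ρ-mixing if $\rho(n)\to0$.*

The maximal inequalities known to us for such sequences are stated in terms of moments or tails of the individual summands. Shao [21] proved inequalities of Rosenthal type. Utev's variance bound [22] and the maximal inequality of Merlevède, Peligrad and Utev [16] give $E\max_kS_k^2\le C\sum_kE\xi_k^2$ for real centred sequences with $\sum_j\rho(2^j)<\infty$. Unlike (1.1), these results do not bound the maximum by the laws of the sums themselves.

Zhao and Lin [23] needed a bound of the latter kind in their study of the kernel density estimator (KDE)
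$$f_{n,K}(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big).\tag{1.2}$$
To pass between dyadic sample sizes, they assume $\rho(1)\le1/4$ and assert an Ottaviani inequality by analogy with [8]; see (5.27)–(5.29) in [23]. This raises a question: does a bound on maximal correlations yield such an inequality, and if so, in which norms?

The answer has three parts. First, the inequality in its classical form is false for any constants, however small $\rho(1)>0$ is (Theorem 5.1). Second, if $\rho(1)<1$ and $\sum_j\rho(2^j)<\infty$, it holds up to an exponentially small remainder in every separable Banach lattice of finite cotype (Theorem 4.1). This covers the integral $L^p$-norms, whereas the sup-norm costs a further term of exact order $\log n$ (Theorem 3.3 and Remark 3). Third, these conditions characterize the mixing rates and the separable lattices for which Lévy's theorem holds (Theorem 5.2). Thus the geometry of the space, irrelevant for independent summands, matters under arbitrarily weak dependence.

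The main new tool, Lemma A.4, replaces the first-passage argument. It rests on conditioning alternately on the past and on the future, at all cut points simultaneously.

Section 2 fixes notation. Section 3 treats general Banach spaces and Section 4 treats lattices. Section 5 contains the counterexamples and Lévy's theorem, and Section 6 gives applications to real series and KDEs. The lemmas are collected in the Appendix.

## 2. Notation and assumptions

Throughout, $B$ is a real separable Banach space and $r:\{1,2,\dots\}\to[0,1]$ is nonincreasing with $r(1)>0$. Let $\mathcal M(r)$ be the class of sequences with $\rho(n)\le r(n)$ for all $n$. It is stable under measurable maps $\xi_k\mapsto\phi_k(\xi_k)$, deletion of initial terms, and summation over consecutive blocks. When only $\xi_1,\dots,\xi_n$ are involved, the other terms are set to zero.

We write $\|Y\|_q=(E\|Y\|^q)^{1/q}$, $\log x=\log(x\vee e)$, and $\mathrm I(\cdot)$ for an indicator. For an integer interval $J=(a,b]$, put $S_J=S_b-S_a$ and
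$$M_J=\max_{a\le k\le b}\big(\|S_k-S_a\|\vee\|S_b-S_k\|\big),\qquad m_J=\min\{s\ge0:P(M_J>s)\le\tfrac1{16}\}.$$
For $J=(0,n]$ we write $M_n$ and $m_n$. Further,
$$\xi_n^*=\max_{k\le n}\|\xi_k\|,\qquad P_n(\lambda)=\max_{k\le n}P(\|S_k\|>\lambda).$$
Note that $\max_{k\le n}\|S_k\|\le M_n\le2\max_{k\le n}\|S_k\|$ and $\xi_n^*\le2M_n$. Constants $C$ may change from line to line. They never depend on $n$ or on the particular sequence.

We use the following assumptions.

(R1) $r(1)<1$.

(R2) $\sum_{j\ge0}r(2^j)<\infty$.

(L) $B$ is a Banach lattice of finite cotype.

**Remark 1.** Conditions (R1) and (R2) are those of Bradley's central limit theorem with infinite variance [1]. By Maurey and Pisier [15], $B$ fails to have finite cotype exactly when it contains a 2-isomorphic copy of $\ell_\infty^N$ for every $N$. Condition (L) holds for $\mathbb R^d$, $\ell^p$ and $L^p(\mathbb R)$ with $1\le p<\infty$. It fails for $c_0$ and $C[0,1]$.

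## 3. Maximal inequalities in a general Banach space

We first show that, beyond its quantile $m_n$, the maximum is controlled by the last sum alone.

**Theorem 3.1.** *Suppose that (R1) and (R2) hold. There are constants $H\ge1$ and $C$, depending only on $r$, such that every $B$-valued sequence in $\mathcal M(r)$ satisfies*
$$P(M_n>m_n+t\lambda)\le H^2P(\|S_n\|>\lambda)+2^{-3-t/H},\qquad t\ge0,\ \lambda>0,\tag{3.1}$$
$$\|M_n\|_q\le C\big(m_n+q\|S_n\|_q\big),\qquad 1\le q<\infty.\tag{3.2}$$

*Proof.* Let $C_0\ge1$ be the constant of Lemma A.4 and let $H^2=2C_0$. Fix $s\ge m_n$ and put $\phi(x)=\min\{1,(x-s)_+/(H\lambda)\}$. Apply that lemma to
$$u_k=\phi(\|S_k\|),\qquad v_k=\phi(\|S_n-S_k\|).$$
Here $w=\phi(M_n)$, so $P(w>0)\le1/16$. Since $\big|\|S_k\|-\|S_n-S_k\|\big|\le\|S_n\|$,
$$\max_k|u_k-v_k|\le\min\{1,\|S_n\|/(H\lambda)\}\,\mathrm I(M_n>s).$$
The lemma therefore gives
$$P(M_n>s+H\lambda)\le\tfrac12H^2P(\|S_n\|>\lambda)+\tfrac12P(M_n>s).\tag{3.3}$$
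Iterating $\lfloor t/H\rfloor$ times from $s=m_n$ proves (3.1).

For (3.2), take $\lambda=s/(2qH)$ in (3.3), use the trivial bound for $s<m_n$, and integrate against $qs^{q-1}ds$ over $(0,y)$. This yields
$$\Big[\big(1+\tfrac1{2q}\big)^{-q}-\tfrac12\Big]E(M_n\wedge y)^q\le m_n^q+\tfrac12H^2(2qH)^qE\|S_n\|^q.$$
The bracket is at least $e^{-1/2}-1/2>1/10$. Let $y\to\infty$. ∎

It remains to estimate $m_n$. We do so by splitting the time interval.

**Lemma 3.2.** *Under the conditions of Theorem 3.1, put $\eta_L=1/(64LH^2)$. Let $J$ be partitioned into at most $L$ intervals $J_i$ with $P(\|S_{J_i}\|>\lambda)\le\eta_L$. Then*
$$m_J\le\max_im_{J_i}+3LH\lambda.$$

*Proof.* We have $M_J\le\max_iM_{J_i}+\sum_i\|S_{J_i}\|$. Apply (3.1) to each $J_i$ with $t=(L+1)H$. Outside an event of probability at most $L(H^2+1)\eta_L+L2^{-L-4}\le1/16$, we get
$$M_J\le\max_im_{J_i}+(L+1)H\lambda+L\lambda.\qquad∎$$

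**Theorem 3.3.** *Under the conditions of Theorem 3.1, there is $C=C(r)$ such that for all $t,\lambda>0$,*
$$P\Big(\max_{k\le n}\|S_k\|>(t+C\log n)\lambda\Big)\le CP_n(\lambda)+Ce^{-t/C}.\tag{3.4}$$

*Proof.* We may assume $P_n(\lambda)\le\eta_2/2$, since otherwise (3.4) is trivial for large $C$. Then $P(\|S_J\|>2\lambda)\le\eta_2$ for every interval $J\subset(0,n]$. In particular, $m_J\le2\lambda$ for singletons. Repeated bisection and Lemma 3.2 give $m_n\le2\lambda+12H\lambda\lceil\log_2n\rceil$. Now use (3.1). ∎

## 4. Ottaviani's inequality in lattices of finite cotype

Our main inequality removes the logarithm from (3.4).

**Theorem 4.1.** *Suppose that (R1), (R2) and (L) hold. There is $C=C(r,B)$ such that every $B$-valued sequence in $\mathcal M(r)$ satisfies*
$$P\Big(\max_{k\le n}\|S_k\|>t\lambda\Big)\le C\max_{k\le n}P(\|S_k\|>\lambda)+Ce^{-t/C},\qquad t,\lambda>0.\tag{4.1}$$
*If the $\xi_k$ are integrable and centred, then also*
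$$\Big\|\max_{k\le n}\|S_k\|\Big\|_q\le Cq\,\|S_n\|_q,\qquad 1\le q<\infty.\tag{4.2}$$

*Proof.* *Step 1.* Let the $\xi_k$ be integrable and centred. Put $a_J=\max_{I\subset J}E\|S_I\|$, the maximum being over intervals. We show by induction on the length of $J=(a,b]$ that
$$m_J\le C_1a_J.\tag{4.3}$$
The case $a_J=0$ is trivial, so let $a_J>0$. Put $k_0=a$. As long as possible, let $k_i$ be the first $k\in(k_{i-1},b]$ with
$$E\|S_k-S_{k_{i-1}}\|>a_J/4.$$
Lemma A.6(ii), applied to the block sums divided by $a_J$, shows that fewer than $L=L(r,B)$ indices $k_1,k_2,\dots$ are produced.

Hence $J$ is partitioned into at most $2L$ pieces: the singletons $\{k_i\}$, and the remaining intervals $I$, which satisfy $a_I\le a_J/2$. For a singleton, Markov's inequality bounds the quantile by $16a_J$. The other pieces are proper subintervals, so $m_I\le C_1a_J/2$ by induction. Lemma 3.2 with $\lambda=a_J/\eta_{2L}$ gives
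$$m_J\le\big(16+C_1/2+6LH/\eta_{2L}\big)a_J.$$
Thus (4.3) holds with $C_1=32+12LH/\eta_{2L}$.

By Lemma A.6(i), $a_{(0,n]}\le CE\|S_n\|$. So (4.3) and (3.2) prove (4.2). Centring and taking $q=1$, we obtain for every integrable sequence in the class
$$EM_n\le C\max_{k\le n}E\|S_k\|.\tag{4.4}$$

*Step 2.* We now drop integrability and show that, for some $\eta=\eta(r,B)>0$,
$$P_n(\lambda)\le\eta\quad\Longrightarrow\quad m_n\le\lambda/\eta.\tag{4.5}$$
Suppose not. After rescaling, for arbitrarily small $\eta$ there is a finite sequence in the class with $m_n=1$ and $P_n(\eta)\le\eta$. Below, $o(1)$ refers to $\eta\to0$.

Taking $\lambda=\eta$ and $t=1/\eta$ in (3.1) gives $P(M_n>2)=o(1)$. Put $\bar\xi_k=\xi_k\mathrm I(\|\xi_k\|\le4)$, and mark the corresponding quantities by bars. The two sequences coincide on $\{M_n\le2\}$. Hence $P(\bar M_n>2)=o(1)$, and Lemma A.5 gives $\|\bar M_n\|_2\le C$. Consequently, uniformly in $k\le n$,
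$$E\|\bar S_k\|\le\eta+C\,P(\|\bar S_k\|>\eta)^{1/2}=o(1).$$
By (4.4), $E\bar M_n=o(1)$. Therefore $P(M_n>1/2)=o(1)$, which contradicts $m_n=1$.

*Step 3.* If $P_n(\lambda)>\eta$ or $t<1/\eta$, then (4.1) is trivial for large $C$. Otherwise it follows from (4.5) and (3.1). ∎

**Remark 2.** Inequality (3.3) is a good-λ inequality in the sense of Burkholder [3]. Its iteration resembles the passage from a spectral gap to exponential tails in Gromov and Milman [7]. The lattice structure enters only through Lemma A.6. We do not decide whether (4.1) holds in every Banach space of finite cotype.

## 5. Counterexamples and Lévy's equivalence theorem

We shall use the following observation twice. Let $U,V$ be finitely valued random vectors, each nonzero with probability at most $\nu<1$. Suppose that
$$|E\phi(U)\psi(V)|\le\kappa\|\phi(U)\|_2\|\psi(V)\|_2\quad\text{whenever }\phi(0)=\psi(0)=0.$$
For such functions $|E\phi(U)|\le\sqrt\nu\,\|\phi(U)\|_2$, and likewise for $\psi$. Adding constants does not change correlations, so
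$$\rho(\sigma(U),\sigma(V))\le\frac{\kappa+\nu}{1-\nu}.\tag{5.1}$$

**Theorem 5.1.** *Let $0<\varepsilon<1$ and $z=\varepsilon^2/64$. For all integers $\ell,n\ge2$ there is a real, bounded, centred, strictly stationary sequence with $\rho(1)\le\varepsilon$ and $\rho(2)=0$ such that*
$$\max_{J\subset(0,n]}P(|S_J|>1)\le\frac3{n^2},\qquad P\Big(\max_{k\le n}|S_k|\ge\ell\Big)\ge\frac{z^\ell}{2n}.\tag{5.2}$$

*Proof.* For $1\le i\le\ell$, let $(U,V)$ take each of the values $(i,i-1)$ and $(i-1,i)$ with probability $z^i/n^2$. Otherwise let it be $(0,0)$. The pair is nonzero with probability $\nu\le3z/n^2\le\min(z,n^{-2})$. If $\phi(0)=\psi(0)=0$, then
$$E\phi(U)\psi(V)=n^{-2}\sum_{i=2}^\ell z^i\big[\phi(i)\psi(i-1)+\phi(i-1)\psi(i)\big].$$
Both $P(U=i)$ and $P(V=i)$ are at least $z^i/n^2$. By the Cauchy–Schwarz inequality we may take $\kappa=2\sqrt z$ in (5.1), so the maximal correlation is at most $\varepsilon$.

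Let $(U_k,V_k)$, $k\ge0$, be independent copies, and put $\xi_k=U_k-V_{k-1}$. Then $\rho(2)=0$, and $\rho(1)\le\varepsilon$ by Lemma A.1. For $a<b$,
$$S_b-S_a=U_b-V_a+\sum_{a<i<b}(U_i-V_i).$$
This can exceed 1 in modulus only if one of the two end pairs, or at least two inner pairs, are nonzero. The probability of that is at most $2\nu+n^2\nu^2/2\le3/n^2$.

If the $k$th pair equals $(\ell,\ell-1)$ and all other pairs with index in $[0,n]$ vanish, then $S_k=\ell$. For $1\le k\le n$ these events are disjoint. Their total probability is $n^{-1}z^\ell(1-\nu)^n\ge z^\ell/(2n)$. ∎

**Remark 3.** (a) Letting $n\to\infty$ in (5.2) rules out (1.1) with any constants in place of 3. In particular, the general principle invoked for (5.29) of [23] is false. We make no claim here about the uniform rate for which it was used.

(b) Given $C\ge1$, take $n=\lceil12Cz^{-\ell}\rceil$. Then
$$P\Big(\max_{k\le n}|S_k|\ge\ell\Big)-CP_n(1)\ge\frac{z^{2\ell}}{52C}.$$
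So the remainder in (4.1) cannot decay faster than exponentially.

(c) Take $n=\lceil z^{-2\ell}\rceil$, and use $N=\lceil2nz^{-\ell}\rceil$ independent copies of the sequence as coordinates in $\ell_\infty^N$. By Lemma A.1 we still have $\rho(1)\le\varepsilon$ and $\rho(2)=0$, while
$$P_n(1)\le9z^\ell,\qquad P\Big(\max_{k\le n}\|S_k\|\ge\ell\Big)\ge1-e^{-1}.\tag{5.3}$$
Here $\ell\asymp\log n$. Hence in $c_0$ or $C[0,1]$ the term $\log n$ in (3.4) cannot be replaced by $o(\log n)$.

**Theorem 5.2.** *Let $B\ne\{0\}$ be a separable Banach lattice, and let $r$ be as in Section 2. The following are equivalent.*

*(i) Conditions (R1) and (R2) hold, and $B$ has finite cotype.*

*(ii) For some $C$, inequality (4.1) holds for all $B$-valued sequences in $\mathcal M(r)$.*

*(iii) For every $B$-valued sequence in $\mathcal M(r)$, convergence of $\sum_k\xi_k$ in probability implies its a.s. convergence.*

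*Proof.* Theorem 4.1 shows that (i) implies (ii). Under (ii), for $y,t>0$,
$$P\Big(\sup_{k>N}\|S_k-S_N\|>y\Big)\le C\sup_{k>N}P(\|S_k-S_N\|>y/t)+Ce^{-t/C}.$$
If the series converges in probability, let $N\to\infty$ and then $t\to\infty$. The partial sums are a.s. Cauchy, which proves (iii).

Suppose that (i) fails. It suffices to construct, for each $y>0$, a finite sequence in $\mathcal M(r)$ with
$$P_n(y)\le y,\qquad P\Big(\max_{k\le n}\|S_k\|\ge1\Big)\ge\tfrac18.\tag{5.4}$$
Indeed, place independent such stretches, with $y=2^{-1},2^{-2},\dots$, one after another. The resulting sequence lies in $\mathcal M(r)$ by Lemma A.1. The sums over whole stretches form an a.s. convergent series by the Borel–Cantelli lemma. The first part of (5.4) then gives convergence of $S_k$ in probability. The second part and independence give a.s. divergence.

*Case 1: $B$ does not have finite cotype.* Take $\varepsilon=r(1)/2$ in Remark 3(c). Embed $\ell_\infty^N$ linearly in $B$ so that norms are multiplied by factors in $[1,2]$, and divide the sequence by $\ell$. For large $\ell$, (5.3) gives (5.4).

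In the other two cases real examples suffice.

*Case 2: $r(1)=1$.* Let $\zeta_0=0$, and let $\zeta_1,\dots,\zeta_n$ be independent Bernoulli variables with mean $1/n\le y$. Take $\xi_k=\zeta_k-\zeta_{k-1}$, for which $\rho(2)=0$.

*Case 3: (R2) fails.* By Cauchy's condensation test,
$$R_n:=\frac18\sum_{d<n}\Big(1-\frac dn\Big)\frac{r(d)}d\longrightarrow\infty.$$
Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. For small $\theta>0$, define a random vector $\zeta$ by
$$P(\zeta=e_i)=P(\zeta=-e_i)=\theta,\qquad P(\zeta=e_i-e_l)=\frac{\theta\,r(l-i)}{8(l-i)}\quad(i<l),$$
and $\zeta=0$ otherwise. Then $\nu:=P(\zeta\ne0)=n\theta(R_n+2)$. Choose $\theta$ so that $\nu\le r(n)/4$.

Let $U=(\zeta_i)_{i\le k}$ and $V=(\zeta_l)_{l\ge k+d}$, where $d\ge1$ and $k+d\le n$. If $\phi(0)=\psi(0)=0$, then
$$|E\phi(U)\psi(V)|\le\frac{\theta r(d)}8\sum_{i\le k,\ l\ge k+d}\frac{|\phi(e_i)\psi(-e_l)|}{l-i}\le\frac{\pi r(d)}8\|\phi(U)\|_2\|\psi(V)\|_2.$$
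The last step uses Hilbert's double series inequality and the bounds $P(U=e_i),P(V=-e_l)\ge\theta$. By (5.1), the coordinates of $\zeta$ form a sequence in $\mathcal M(r)$.

Let $(\xi_1,\dots,\xi_n)$ be the sum of $N=\lfloor1/\nu\rfloor$ independent copies of $\zeta$. It lies in $\mathcal M(r)$ by Lemma A.1. At most $d$ pairs $i\le k<l$ have $l-i=d$, so $P(\zeta_1+\dots+\zeta_k\ne0)\le3n\theta$. Hence
$$P(S_k\ne0)\le3/(R_n+2).$$
On the other hand, $\max_k|S_k|=1$ if exactly one copy is nonzero and that copy has the form $e_i-e_l$. For $R_n\ge2$ this event has probability
$$N\nu\,\frac{R_n}{R_n+2}\,(1-\nu)^{N-1}\ge\frac34\cdot\frac12\cdot\frac1e>\frac18.$$
Thus (5.4) holds for large $n$. ∎

## 6. The three-series theorem and the risk of KDEs

Assume (R1) and (R2). Let $A_k\in\sigma(\xi_k)$ be finitely many events and put $\Lambda=\sum_kP(A_k)$. Lemma A.7 and the second moment method give
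$$P\Big(\bigcup_kA_k\Big)\ge\frac\Lambda{\Lambda+C}.\tag{6.1}$$

**Theorem 6.1.** *Suppose that (R1) and (R2) hold. Let $(\xi_k)\in\mathcal M(r)$ be real, and put $\bar\xi_k=\xi_k\mathrm I(|\xi_k|\le1)$. Then $\sum_k\xi_k$ converges a.s., or equivalently in probability, if and only if the series*
$$\sum_kP(|\xi_k|>1),\qquad\sum_kE\bar\xi_k,\qquad\sum_k\mathrm{Var}\,\bar\xi_k$$
*all converge.*

*Proof.* If the third series converges, then $\sum_k(\bar\xi_k-E\bar\xi_k)$ converges in $L^2$ by Lemma A.7, and hence a.s. by Theorem 5.2. With the Borel–Cantelli lemma this proves sufficiency.

Conversely, let $\sum_k\xi_k$ converge a.s. The first series converges, since otherwise (6.1) would give $|\xi_k|>1$ infinitely often a.s. Hence $\sum_k\bar\xi_k$ converges a.s., and $\sup_n\bar M_n<\infty$ a.s. Lemma A.5 gives $\sup_nE\bar S_n^2<\infty$, so the third series converges by Lemma A.7. Subtracting the centred series shows that the second converges too. ∎

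**Theorem 6.2.** *Suppose that (R1) and (R2) hold, and let $1\le p<\infty$. Let $(X_i)\in\mathcal M(r)$ be real with common density $f$, and let $K$ be bounded and measurable. Denote by $f'_{n,K}$ the estimator (1.2) computed from an i.i.d. sample with density $f$. There is $C=C(r,p)$ such that for all $n$, all $h_n>0$ and all real $x,a$,*
$$C^{-1}E|f'_{n,K}(x)-a|^p\le E|f_{n,K}(x)-a|^p\le C\,E|f'_{n,K}(x)-a|^p.\tag{6.2}$$

*Proof.* For centred $Y$ and constant $c$, we have $\|Y+c\|_p\asymp\|Y\|_p+|c|$. Independent sequences belong to $\mathcal M(r)$. So it suffices to prove $\|S_n\|_p\le C\|S_n'\|_p$ for any two bounded centred real sequences in $\mathcal M(r)$ such that $\xi_k$ and $\xi_k'$ have the same law for each $k$.

Put $\alpha=\|M_n'\|_p$, so that $\alpha\le C\|S_n'\|_p$ by (4.2). We may assume $\alpha>0$. The union bound and (6.1) give $P(\xi_n^*>t)\le CP(\xi_n'^*>t)$ for all $t$, whence $\|\xi_n^*\|_p\le C\alpha$.

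Let $\varepsilon=7^{-(p\vee2)}/8$. Choose $y=C\alpha$ so that $P(M_n'>y/2)\le\varepsilon$ and $P(\xi_n^*>y)\le\varepsilon$. Truncate both sequences at level $y$, marking this by bars. Lemma A.5 gives $\|\bar M_n'\|_2\le Cy$. With Lemma A.7, this yields
$$\max_{k\le n}|E\bar S_k'|\le Cy,\qquad\sum_{k\le n}\mathrm{Var}\,\bar\xi_k'\le Cy^2.$$
These two quantities depend only on the marginal laws. So (4.2) and Lemma A.7 give $\|\bar M_n\|_2\le Cy$, and therefore $P(M_n>Cy)\le2\varepsilon$ for a large enough $C$. A second use of Lemma A.5 gives $\|M_n\|_p\le C\alpha$. ∎

**Remark 4.** The sufficiency half of Theorem 6.1 also follows from [16, 22]. Theorems 4.1 and 4.2 of [23] give upper rates for $p\ge2$ under $\sum_j\rho^{2/p}(2^j)<\infty$, while (6.2) supplies matching lower bounds as well.

Inequality (6.2) may be integrated in $x$ with $a=f(x)$. For example, let $K$ be a bounded density and assume (R1) and (R2). By Devroye's theorem [5] for independent samples, $E\int|f_{n,K}-f|\to0$ if and only if $h_n\to0$ and $nh_n\to\infty$. For bounded integrable $K$ and a fixed bandwidth, Theorem 4.1 also applies to the kernel sums, both pointwise and in $L^p(dx)$.

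## Appendix

The first two lemmas are known. Lemma A.1 is due to Csáki and Fischer; see [2, Section 5]. Lemma A.2 combines standard lattice theory [14, Sections 1.b, 1.d, 1.f] with Pisier's interpolation theorem [19]; see also [20].

**Lemma A.1.** *If the σ-fields $\mathscr A_i\vee\mathscr B_i$, $i\ge1$, are independent, then $\rho(\bigvee_i\mathscr A_i,\bigvee_i\mathscr B_i)=\sup_i\rho(\mathscr A_i,\mathscr B_i)$.*

**Lemma A.2.** *(i) A separable Banach lattice of finite cotype is $q$-concave for some $q<\infty$. It is lattice isometric to a Banach function space over a probability space.*

*(ii) Let $G$ be a Banach lattice that is 2-convex and $q$-concave for some $q<\infty$. Then $L^2(P;G)$ has an equivalent uniformly convex norm, with constants and modulus depending only on $G$. Moreover, there are $C,\theta>0$, depending only on $G$, such that every operator $T$ contractive on $L^1(P)$ and $L^\infty(P)$ has norm at most $C\|T\|_{L^2\to L^2}^{\theta}$ on $L^2(P;G)$.*

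We need some further notation. Put
$$E_k^\pm=E(\,\cdot\mid\mathscr F_k^\pm),\qquad T_k=E_k^-E_k^+,\qquad\delta_j=\sum_{s\ge j}r(2^s).$$
For $N\ge1$, the operator $T_k^N-E=(T_k-E)^N$ has norm at most $r(1)^N$ on $L^2$.

Let $b_s(k)=2^s(\lceil k2^{-s}\rceil+1)$, so that $k+2^s\le b_s(k)<k+2^{s+1}$. Let $\mathcal D_s$ be the family of intervals $(2^s(l-1),2^sl]$, $l\ge1$. For $k\in I\in\mathcal D_s$, the interval
$$I'=(b_s(k),b_{s+1}(k)]$$
depends only on $I$, and $\min I'-\max I>2^s$. For fixed $s$, each integer lies in at most two of the intervals $I'$, $I\in\mathcal D_s$. Dyadic estimates related to the next lemma appear in [16] and in [23, Lemma A.4].

**Lemma A.3.** *Assume (R2) and let $(\xi_k)\in\mathcal M(r)$. Let $g_i\in L^2(\mathscr F_{i-1}^+)$, $1\le i\le n$, be real and centred. Suppose that $E(\sum_{i\in J}g_i)^2\le\sum_{i\in J}a_i$ for all intervals $J$. Then*
$$\Big\|\max_{1\le k\le n}\Big|E_k^-\sum_{i>b_j(k)}g_i\Big|\Big\|_2\le3\delta_j\Big(\sum_ia_i\Big)^{1/2}.$$

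*Proof.* For $I\in\mathcal D_s$, Doob's inequality and the mixing bound give
$$E\max_{k\in I}\Big|E_k^-\sum_{i\in I'}g_i\Big|^2\le4r(2^s)^2\sum_{i\in I'}a_i.$$
The sum over $I\in\mathcal D_s$ is at most $8r(2^s)^2\sum_ia_i$. Take square roots and sum over $s\ge j$. ∎

**Lemma A.4.** *Assume (R1) and (R2), and let $(\xi_k)_{k\le n}\in\mathcal M(r)$. For $0\le k\le n$, let $u_k\in L^2(\mathscr F_k^-)$ and $v_k\in L^2(\mathscr F_k^+)$ be nonnegative. Put*
$$w=\max_k(u_k\vee v_k),\qquad D=\max_k|u_k-v_k|.$$
*If $P(w>0)\le1/16$, then $Ew^2\le C_0ED^2$, where $C_0$ depends only on $r$.*

*Proof.* *Step 1.* Let $\varepsilon_N$ be the norm on $L^2$ of the map $Y\mapsto\max_k|(T_k-E)^NY|$, so that $\varepsilon_0=1$. We show that $\varepsilon_N\le1/4$ for some $N=N(r)$.

Let $\|Y\|_2=1$ and $g_i=E_{i-1}^+Y-E_i^+Y$. These variables are orthogonal, and $\sum_iEg_i^2\le1$. We have $T_0=E$, and for $k\ge1$,
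$$(T_k-E)Y=E_k^-\sum_{k<i\le b_j(k)}g_i+E_k^-\sum_{i>b_j(k)}g_i=:Y_k+Z_k.$$
Orthogonality gives $\sum_kEY_k^2\le2^{j+1}$, and therefore
$$\big\|\max_k|(T_k-E)^NY_k|\big\|_2\le2^{(j+1)/2}r(1)^N.$$
By Lemma A.3, $Z=\max_k|Z_k|$ satisfies $\|Z\|_2\le3\delta_j$. Since $Z_k$ is centred and $T_k$ is positive,
$$|(T_k-E)^NZ_k|=|T_k^NZ_k|\le T_k^NZ\le EZ+\max_l|(T_l-E)^NZ|.$$
Consequently,
$$\varepsilon_{N+1}\le2^{(j+1)/2}r(1)^N+3\delta_j(1+\varepsilon_N).$$
Fix $j$ with $3\delta_j\le1/8$. By (R1), $\varepsilon_N$ is then bounded by a sequence that depends only on $r$ and tends to $1/7$. This proves the claim.

*Step 2.* By measurability, $u_k\le E_k^-(v_k+D)$ and $v_k\le E_k^+(u_k+D)$. Hence
$$u_k\le T_ku_k+D',\qquad D'=\max_l(E_l^-D+T_lD).$$
Iterating $N$ times gives
$$u_k\le T_k^Nw+\sum_{i<N}T_k^iD'.$$
Doob's inequality for the two filtrations shows that $Y\mapsto\max_kT_k|Y|$ has norm at most 4 on $L^2$. So $\|D'\|_2\le6\|D\|_2$ and, by positivity, $\|\max_kT_k^iD'\|_2\le6\cdot4^i\|D\|_2$. As $w\le\max_ku_k+D$, Step 1 yields
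$$\|w\|_2\le Ew+\tfrac14\|w\|_2+2\cdot4^N\|D\|_2.$$
Finally, $Ew\le P(w>0)^{1/2}\|w\|_2\le\frac14\|w\|_2$. ∎

The next lemma extends an inequality of Hoffmann-Jørgensen [9]. For $\phi$-mixing sequences see [18].

**Lemma A.5.** *Assume (R2). Let $(\xi_k)\in\mathcal M(r)$ be $B$-valued and let $1\le q<\infty$. If $P(M_n>t_0)\le7^{-q}/4$, then*
$$\|M_n\|_q\le C(r,q)\big(t_0+\|\xi_n^*\|_q\big).$$

*Proof.* Fix $t>0$. Let $\tau$ be the first $k\le n$ with $\|S_k\|>t$, or $\infty$ if there is none. Let $\sigma$ be the last $i\le n$ with $\|S_n-S_{i-1}\|>t$, or 0 if there is none.

Suppose that $M_n>7t$ and $2^{j+2}\xi_n^*\le t$. Then $\|S_l\|>7t/2$ for some $l\le n$, whereas $\|S_k\|\le3t/2$ for $k\le b:=b_j(\tau)$. So $l>b$ and $\|S_l-S_b\|>2t$. One of $\|S_n-S_b\|$ and $\|S_n-S_l\|$ then exceeds $t$, and thus $\sigma>b$.

Apply Lemma A.3 with $g_i=\mathrm I(\sigma=i)-P(\sigma=i)$ and $a_i=P(\sigma=i)$. Since $\{\tau=k\}\in\mathscr F_k^-$, conditioning and the Cauchy–Schwarz inequality give
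$$P(\tau<\infty,\ \sigma>b_j(\tau))\le P(\tau<\infty)P(\sigma>0)+3\delta_j\sqrt{P(\tau<\infty)P(\sigma>0)}.$$
Both probabilities on the right are at most $P(M_n>t)$. Hence
$$P(M_n>7t)\le\big(P(M_n>t)+3\delta_j\big)P(M_n>t)+P(2^{j+2}\xi_n^*>t).$$
Choose $j$ with $3\delta_j\le7^{-q}/4$ and integrate to obtain
$$7^{-q}EM_n^q\le t_0^q+\tfrac12\,7^{-q}EM_n^q+2^{(j+2)q}E(\xi_n^*)^q.$$
We may assume $\|\xi_n^*\|_q<\infty$. Then $EM_n^q<\infty$, and the claim follows. ∎

Part (i) of the next lemma is a Poincaré inequality of the kind known to exclude expanders from these lattices; see [17] and [20, Section 3]. Step 2 of the proof uses an averaging argument familiar from the work of James [12].

**Lemma A.6.** *Assume (R1) and (L). There are $C$ and $L$, depending only on $r$ and $B$, such that every integrable centred $B$-valued sequence in $\mathcal M(r)$ has the following properties.*

*(i) $E\|S_k\|\le CE\|S_n\|$ for $k\le n$.*

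*(ii) If $E\|S_k\|\le1$ for all $k\le L$, then $E\|\xi_l\|\le1/4$ for some $1\le l\le L$.*

*Proof.* By Lemma A.2(i), regard $B$ as a $q$-concave space of functions of a variable $x$. Let $G$ consist of the measurable functions $z(x,t)$, $t\in\mathbb R$, with
$$\|z\|_G=\Big\|\int z(\cdot,t)^2dt\Big\|_B^{1/2}<\infty.$$
The lattice $B(L^1(\mathbb R))$ is $q$-concave by Minkowski's inequality, and $G$ is its 2-convexification. So $G$ is 2-convex and $2q$-concave, and Lemma A.2(ii) applies.

For $y\in B$, define
$$\Psi(y)(x,t)=\mathrm I(t<y(x))-\mathrm I(t<0),\qquad(\tau_yz)(x,t)=z(x,t-y(x))+\Psi(y)(x,t).$$
The maps $\tau_y$ form an action of $B$ on $G$ by affine isometries, and
$$\tau_y\Psi(y')=\Psi(y+y'),\qquad\|\Psi(y)-\Psi(y')\|_G^2=\|y-y'\|.$$
The action is jointly continuous on the closed convex hull of $\Psi(B)$, where we use it. Below, $\|\cdot\|_2$ is the norm of $L^2(P;G)$.

*Step 1.* Let $U,V\in L^2(P;G)$ be measurable with respect to $\mathscr F_k^-$ and $\mathscr F_k^+$, respectively. Then $U-T_kU=(E_k^--T_k)(U-V)$, so $\|U-T_k^NU\|_2\le2N\|U-V\|_2$. Apply Lemma A.2(ii) to $(T_k^N-E)/2$. By (R1), there is $N=N(r,B)$ for which $T_k^N-E$ has norm at most $1/2$ on $L^2(P;G)$. Thus $\|T_k^NU-EU\|_2\le\frac12\|U-EU\|_2$, and
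$$\|U-EU\|_2\le4N\|U-V\|_2.\tag{A.1}$$
Take $U=\Psi(S_k)$ and $V=\Psi(S_k-S_n)$. With primes denoting independent copies,
$$E\|S_k\|\le E\|S_k-S_k'\|=\|U-U'\|_2^2\le64N^2E\|S_n\|.$$
This proves (i).

*Step 2.* Fix $\eta>0$. Under the hypothesis of (ii), the vectors $Z_i=\Psi(S_i)$, $0\le i\le L$, lie in the unit ball of $L^2(P;G)$. Let $L=2^{s+1}-1$. We claim that, if $s=s(\eta,B)$ is large, there are $l$ and $d$ with
$$\Big\|\frac1d\sum_{i=l-d}^{l-1}Z_i-\frac1d\sum_{i=l}^{l+d-1}Z_i\Big\|_2<\eta.\tag{A.2}$$
Otherwise, the averages over the two halves of every dyadic subinterval of $\{0,\dots,L\}$ are at least $\eta$ apart. In the uniformly convex norm, each passage to the next dyadic level then multiplies the largest norm of an average by at most $1-\delta$, where $\delta=\delta(\eta,B)>0$. The two averages of length $2^s$ have norm at most $C(1-\delta)^s$. For large $s$ this contradicts their separation.

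*Step 3.* Put
$$U=\frac1d\sum_{i=l-d}^{l-1}\Psi(S_i-S_{l-1}),\qquad V=\frac1d\sum_{i=l}^{l+d-1}\Psi(S_i-S_l),\qquad z=EU.$$
Applying $\tau_{-S_{l-1}}$ to both averages in (A.2) gives $\|U-\tau_{\xi_l}V\|_2<\eta$. By (A.1) with $k=l-1$, we have $\|U-z\|_2\le C\eta$. Hence $\|\tau_{-\xi_l}z-V\|_2\le C\eta$. By (A.1) with $k=l$, the variable $\tau_{-\xi_l}z$ is within $C\eta$ of its mean. So $\zeta=\xi_l-\xi_l'$ satisfies
$$E\|\tau_\zeta z-z\|_G^2\le C\eta^2.\tag{A.3}$$

Let $Y$ have the uniform mixture of the laws of $S_i-S_{l-1}$, $l-d\le i<l$. Then $z(x,t)=P(Y(x)>t)-\mathrm I(t<0)$. The function $g=E|Y|\in B$ satisfies $\|g\|\le2$. For fixed $y\in B$,
$$(\tau_yz-z)(x,t)=P(Y(x)>t-y(x))-P(Y(x)>t).$$
Since $P(|Y(x)|\le2g(x))\ge1/2$, the modulus of this function has integral at least $|y(x)|/2$ over a $t$-interval of length $4g(x)+|y(x)|$. Put $\Delta_y=\int(\tau_yz-z)^2dt$. The Cauchy–Schwarz inequality gives, pointwise in $x$,
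$$|y|\le2\sqrt{\Delta_y\,(4g+|y|)}\le\Delta_y/\eta+\eta(4g+|y|).$$
Take norms in $B$, put $y=\zeta$, and take expectations. By (A.3) and $E\|\zeta\|\le4$,
$$E\|\xi_l\|\le E\|\zeta\|\le(C+12)\eta.$$
The constant does not depend on $\eta$, so a small $\eta$ proves (ii). ∎

The upper bound in the last lemma is Utev's [22], and the stationary case appears in [1]. We prove both bounds for completeness.

**Lemma A.7.** *Assume (R1) and (R2). There is $C=C(r)$ such that every real, centred, square integrable sequence in $\mathcal M(r)$ satisfies*
$$C^{-1}\sum_{k\le n}E\xi_k^2\le ES_n^2\le C\sum_{k\le n}E\xi_k^2.$$

*Proof.* Let $F_j=2\sum_k\sum_{l>b_j(k)}E\xi_k\xi_l$. Grouping the terms gives
$$|F_j|\le2\sum_{s\ge j}r(2^s)\sum_{I\in\mathcal D_s}\|S_I\|_2\|S_{I'}\|_2.\tag{A.4}$$
Put $V=\sum_{k\le n}E\xi_k^2$. Let $A_n\le n$ be the best constant in the upper bound over sequences in the class of length at most $n$. By (A.4), $|F_j|\le3A_n\delta_jV$. The other terms of $ES_n^2$ contribute at most $2^{j+2}V$. Taking $3\delta_j\le1/2$ gives $A:=\sup_nA_n\le2^{j+3}$.

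For the lower bound, put $\kappa=(1-r(1)^2)^2$. If $U,Z,U'$ are centred functions of three consecutive blocks, two uses of (R1) give
$$E(U+Z+U')^2\ge\kappa EZ^2.\tag{A.5}$$
With a new $j$ to be chosen, let $Y_l$ be the sums over the intervals of $\mathcal D_j$, extended by zero to $l\in\mathbb Z$. Put $W=\sum_lEY_l^2$ and $c_d=\sum_lEY_lY_{l+d}$. Then $W\ge\kappa2^{-j}V$ by (A.5). Also $|c_1|\le W$, and $|c_d|\le r(2^j)W$ for $d\ge2$. The upper bound for $(Y_l)$ and (A.4) give
$$ES_n^2=W+2c_1+F_j,\qquad|F_j|\le3A\delta_jW.\tag{A.6}$$

Fix an integer $L\ge8/\kappa$. Put $\omega(l)=(1-|l|/L)_+$ and $\gamma(d)=\sum_l\omega(l)\omega(l+d)$. Then $0\le\gamma\le L$, $\gamma(0)-\gamma(1)=1/L$, and $\gamma(d)=0$ for $d\ge2L$. By (A.5),
$$\kappa W\le\sum_{a\in\mathbb Z}E\Big(\sum_l\omega(l-a)Y_l\Big)^2\le\gamma(0)(W+2c_1)+\Big(\frac2L+4L^2r(2^j)\Big)W.$$
Choose $j$ with $4L^2r(2^j)\le\kappa/4$ and $3A\delta_j\le\kappa/(4L)$. Then $W+2c_1\ge\kappa W/(2L)$, and (A.6) gives
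$$ES_n^2\ge\frac{\kappa W}{4L}\ge\frac{\kappa^2V}{2^{j+2}L}.\qquad∎$$
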